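# Worst-Case Bounds for Deterministic Pruning of Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized pruning compresses a wide layer with an error that vanishes as the width grows, whatever the data. The second-order methods used in practice are deterministic, and we determine how much of this guarantee they retain. We consider $d\times n$ layers under the assumptions of El Cheairi, Gamarnik and Mazumder, with aspect ratio $N=n/d$ and relative Hessian damping $\lambda$. SparseGPT retains none of it: at 50% or 2:4 sparsity and any fixed damping, its worst-case error grows exponentially with the width. *Optimal Brain Damage* with retraining has vanishing error down to a density of order $1/(\lambda\ln N)$, and no further. *Optimal Brain Surgeon* is provably better, with a sharp threshold at density $4/(\lambda\ln^2N)$. With optimally tuned damping, both stop at density $N^{-1/2}$, whereas a random mask reaches $N^{-1}$. Each lower bound is accompanied by an upper bound whose exponent has the same order.

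## 1 Introduction

Post-training pruning removes weights from a trained network, usually one layer at a time. Its standard tools descend from Optimal Brain Damage (OBD) [10] and Optimal Brain Surgeon (OBS) [7]. They score the weights using the Hessian of the layer's reconstruction error, delete those of low score, and adjust the others to compensate. Exact layer-wise OBS is feasible for networks of moderate size [6], and SparseGPT [5] is a one-pass approximation used for language models. Both add a multiple of the identity to the Hessian, which is known as damping.

El Cheairi, Gamarnik and Mazumder [4] recently proved that wide networks can be pruned at linear sparsity with no assumption on the data beyond boundedness. For a $d\times n$ layer with $N=n/d$, they obtain squared error $\mathcal O(1/(pN))$ at density $0.01+1.01p$. Their algorithm is a randomized relative of OBD, in which unbiased noise cancels the first-order change in the loss. As they point out, the classical methods cancel the same term by retraining. This suggests that their theorem might extend to the classical methods, which would explain why those methods work.

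In this paper we find the extent to which this is possible. With $\lambda$ the damping and $A=(1-p)/(\lambda p)$, the worst-case errors at density $p\le 1/2$ are as follows. The first three are attained until they reach constant order.

| Method | Worst-case error | Critical density for fixed $\lambda$ |
|---|---|---|
| Random mask (optimal) | $1/(pN)$ | $1/N$ |
| OBS | $\frac{\lambda}{pN}\exp\big((2+o(1))\sqrt A\big)$ | $(4+o(1))/(\lambda\ln^2N)$ |
| OBD with retraining | $\frac{\lambda}{pN}\exp(\Theta(A))$ | $\Theta(1/(\lambda\ln N))$ |
| SparseGPT, $p=1/2$ | $\exp(\Theta(n))$ | fails at $p=1/2$ |

The obstruction is feedback. Compensating for one deletion can enlarge the weights that are deleted next, and the three methods differ in what restrains this growth. OBS never changes the sign of a surviving weight, so a weighted $\ell_1$ norm evolves linearly and can be controlled by Bessel's inequality. OBD can change signs, and we use this to mislead it with large weights that cancel in pairs. SparseGPT freezes the weights it has passed, so it inverts a submatrix of a Cholesky factor. That submatrix can be exponentially ill conditioned even when the Hessian is well conditioned.

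We next compare with earlier work. The rate of a random mask is an instance of Maurey's sampling argument [11]. Dong, Chen and Pan [3] bound the error of a network pruned by OBS in terms of the layer-wise errors, which are the quantities studied here. OBS is backward elimination in regression, which finds the optimal support when the optimal residual is small enough [2, 1]. Its failure on redundant features in the absence of regularization is well known [16]. Ye et al. [14] give counterexamples for a version that averages the surviving neurons instead of refitting them. Xie and Deng [13] analyze forward selection with a ridge penalty. These works do not determine how width and damping trade off.

The closest analysis of a one-pass method is that of Zhang, Zhang, Colbert and Saab [15]. They study OPTQ, the quantization counterpart of SparseGPT, and bound its error on an unbounded grid by a multiple of the trace of the damped Hessian. Our example shows that no polynomial bound holds for pruning. It is similar in spirit to Wilkinson's example of exponential growth under partial pivoting [12]. Like that example, our results concern the worst case, and we make no claim about typical trained networks.

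Section 2 fixes notation. Section 3 states the results for OBD and OBS, and Section 4 those for SparseGPT. Section 5 collects auxiliary lemmas, and Sections 6 and 7 contain the proofs.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The symbols $\preceq$, $\otimes$ and $\mathbf 1$ denote the semidefinite order, the Kronecker product and the all-ones vector. The principal submatrix of $H$ on a set $S$ is $H_{SS}$, and its $j$-th column is $H_{:,j}$. The positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on a parameter $\varepsilon$ when one has been fixed. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 Pruning by Elimination and Retraining

### 3.1 Problem Formulation

Consider a layer $W\in\mathbb R^{d\times n}$ with random input $x$, and let $\Sigma_x=\mathbb E[xx^\top]\ne0$. We use the weight scaling of [4], with both of its constants equal to one.

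**Assumption 1.** We have $\|W\|\le1$, $\|W\|_\infty\le n^{-1/2}$, and $\|x\|\le1$ almost surely.

The error of a pruned matrix $\hat W$ is
$$\mathcal L(\hat W)=\mathbb E\|(\hat W-W)x\|^2 .$$
To avoid rounding, we assume that $d$ is a power of two, that $N=n/d\ge8$ is an integer, and that the density $p\in(0,1/2]$ makes $pn$ an integer. We set $s=pN$.

**Problem 1.** For which $N$, $p$ and damping do OBD and OBS have small error on every layer satisfying Assumption 1?

### 3.2 Algorithm Description

Given $\lambda>0$, define the damped objective and the damped Hessian by
$$\mathcal L_\lambda(\hat W)=\mathcal L(\hat W)+\frac{\lambda\operatorname{tr}\Sigma_x}{n}\|\hat W-W\|_F^2,\qquad H_x=\Sigma_x+\frac{\lambda\operatorname{tr}\Sigma_x}{n}I .$$
Start from $\hat W=W$ and repeat the following steps until a fraction $p$ of the positions remains.

1. Score each remaining position $(i,j)$. If $S$ is the set of remaining positions in row $i$, the scores are
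$$\text{OBD: }\ [H_x]_{jj}\,\hat W_{ij}^2,\qquad\qquad \text{OBS: }\ \hat W_{ij}^2\big/\big[([H_x]_{SS})^{-1}\big]_{jj}.$$
2. Delete a position of least score.
3. Replace $\hat W$ by the minimizer of $\mathcal L_\lambda$ supported on the remaining positions.

For OBS, step 3 is the usual closed-form update, and the procedure is the damped ExactOBS algorithm of [6]. For OBD, it is exact retraining of the damped objective. One may treat each row separately or compare scores across the layer. Our results hold for both variants and for any way of breaking ties.

We denote by $\mathcal E_{\rm OBD}$ and $\mathcal E_{\rm OBS}$ the supremum of the final error $\mathcal L(\hat W)$ under Assumption 1, and we set
$$A=\frac{1-p}{\lambda p}.$$

### 3.3 Main Results

We first record a benchmark, for which we claim no novelty. It shows that the rate $1/(pN)$ cannot be improved by any method.

**Proposition 1.** *Under Assumption 1, keeping $pn$ uniformly random entries of each row and multiplying them by $1/p$ gives expected error at most $1/s$. There is a layer satisfying Assumption 1 on which every matrix with at most $pdn$ nonzero entries has error at least $c\min\{1,1/s\}$.*

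The next two results answer Problem 1.

**Proposition 2 (OBD).** *There is an absolute constant $c>0$ such that, for all $\lambda>0$,*
$$c\min\Big\{1,\ \frac\lambda s\,e^{cA}\Big\}\le\mathcal E_{\rm OBD}\le\frac{3\lambda}s\,e^{2A}.$$

**Proposition 3 (OBS).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all $\lambda>0$,*
$$c\min\Big\{1,\ \frac\lambda s\,e^{(2-\varepsilon)\sqrt A}\Big\}\le\mathcal E_{\rm OBS}\le \frac{C\lambda} s\,e^{(2+\varepsilon)\sqrt A}.$$

In both propositions the lower bound holds for every matrix supported on the positions that the algorithm keeps. Further training of those weights therefore cannot repair the error.

**Corollary 1 (fixed damping).** *Fix $\lambda,\varepsilon>0$ and let $N\to\infty$, with $p$ depending on $N$.*

1. *$\mathcal E_{\rm OBS}\to0$ if $p\ge(4+\varepsilon)/(\lambda\ln^2N)$. It is bounded away from zero if $p\le(4-\varepsilon)/(\lambda\ln^2N)$.*
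2. *$\mathcal E_{\rm OBD}\to0$ if $p\ge3/(\lambda\ln N)$. It is bounded away from zero if $p\le c/(\lambda\ln N)$, for an absolute $c>0$.*

Between these two thresholds, OBS succeeds on every layer while OBD has constant error on some layer.

**Corollary 2 (tuned damping).** *For both algorithms, $\inf_{\lambda>0}\mathcal E\asymp\min\{1,1/(p^2N)\}$.*

Thus replacing randomization by greedy deletion and retraining squares the required aspect ratio, even under the best damping.

**Remark 1.** Our upper bounds remain valid after any 1-Lipschitz activation. The input distributions in our examples are symmetric, and $t={\rm ReLU}(t)-{\rm ReLU}(-t)$. Hence all our lower bounds, including that of Section 4, remain valid after a ReLU up to a factor of $4$.

## 4 Pruning in a Single Pass

### 4.1 Problem Formulation

We keep Assumption 1 and take $p=1/2$. At this density and for fixed damping, Propositions 2 and 3 give error $\mathcal O(1/N)$, although with a large constant.

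**Problem 2.** Does the worst-case error of SparseGPT also decrease with the width?

### 4.2 Algorithm Description

Write $H_x^{-1}=UU^\top$, with $U$ lower triangular and of positive diagonal. Fix an even block size $B$ dividing $n$. SparseGPT [5] starts from $\hat W=W$ and visits the columns from left to right.

1. On entering a block of $B$ columns, it marks the half of the block's positions with the smallest values of $\hat W_{ij}^2/U_{jj}^2$. This is done either row by row or across rows.
2. On reaching a marked position $(i,j)$, it subtracts $(\hat W_{ij}/U_{jj})\,U_{:,j}^\top$ from row $i$.

Row-wise marking with $B=4$ gives 2:4 sparsity. The default unstructured version has $B=128$, and the default damping is $\lambda=0.01$. Let $\mathcal E_{\rm SGPT}$ be the supremum of the error of the returned matrix under Assumption 1.

### 4.3 Main Results

**Proposition 4.** *There is an absolute constant $c>0$ such that, whenever $0<\lambda\le cn/B$,*
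$$\frac c{n^2}\Big(1+\frac1\lambda\Big)^{cn}\le\mathcal E_{\rm SGPT}\le\frac\lambda N\Big(1+\frac1\lambda\Big)^{n}.$$
*For 2:4 sparsity and $\lambda=0.01$, there is a layer satisfying Assumption 1 for which $H_x$ has condition number at most $256$ and the error is at least $1.44^{n/4}/(130n^2)$.*

The last quantity exceeds $10^{12}$ at $n=512$. Deleting the entire layer gives error at most $1$.

## 5 Preliminary Results

The algorithms are unchanged when $\Sigma_x$ is rescaled, so we may assume that $\operatorname{tr}\Sigma_x=1$. Every positive semidefinite matrix of trace one arises in this way: let $x$ be a randomly signed unit eigenvector, chosen with probability equal to its eigenvalue.

We multiply the weights by $\sqrt n$ and $\Sigma_x$ by $n$, which multiplies errors by $n^2$. This leads to a *row problem* $(\Sigma,w)$, with $\Sigma\succeq0$ and $\|w\|_\infty\le1$. Put $H=\Sigma+\lambda I$ and $Q(v)=v^\top Hv$. For a set $S$ of coordinates, define
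$$E(S)=\min_{\operatorname{supp}\hat w\subset S}Q(\hat w-w),\qquad {\rm err}(S)=\min_{\operatorname{supp}\hat w\subset S}(\hat w-w)^\top\Sigma(\hat w-w).$$
Let $w^S$ attain the first minimum. The deletions depend only on the pair $(H,w)$, and are unchanged when $w$ is multiplied by a nonzero scalar. The following identities are those of [7].

**Lemma 1.** *Let $G$ be $(H_{SS})^{-1}$ padded with zeros, and let $i\in S$. Then*
$$w^{S\setminus i}=w^S-\frac{w_i^S}{G_{ii}}G_{:,i},\qquad E(S\setminus i)=E(S)+\frac{(w^S_i)^2}{G_{ii}}.$$
*Along any sequence of deletions, the vectors $G_{:,i}/\sqrt{G_{ii}}$ are $H$-orthonormal. Moreover,*
$$G_{jj}=\max\{v_j^2:\ Q(v)\le1,\ \operatorname{supp}v\subset S\},\tag{5.1}$$
*so both scores of a coordinate $j\in S$ lie between $\lambda(w_j^S)^2$ and $H_{jj}(w_j^S)^2$.*

*Proof.* The vector $w^S-w$ is $H$-orthogonal to all vectors supported on $S$, and this characterizes $w^S$. For $v$ supported on $S$ we have $v^\top HG_{:,i}=v_i$. This gives the two formulas and the orthonormality, and it gives (5.1) by Cauchy–Schwarz. Finally, (5.1) implies $1/H_{jj}\le G_{jj}\le1/\lambda$. ∎

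The next fact is due to Leamer [9].

**Lemma 2.** *A step of OBS changes each remaining weight by at most its absolute value. In particular, no weight changes sign, and zero weights stay zero.*

*Proof.* Suppose $i$ is deleted. Since $G_{ji}^2\le G_{ii}G_{jj}$, weight $j$ changes by at most $|w_i^S|\sqrt{G_{jj}/G_{ii}}$. This is at most $|w_j^S|$ by the choice of $i$. ∎

**Lemma 3.** *Let $\varepsilon\in(0,1)$, and let $(\Sigma,w)$ be a row problem of dimension at most $N-1$ with $\operatorname{tr}\Sigma\le N$. There is a layer satisfying Assumption 1 with the following properties.*

1. *If ${\rm err}(S)\ge\eta N^2$ whenever $|S|\le(1+\varepsilon)s$, then every matrix with at most $pdn$ nonzero entries has error at least $\varepsilon\eta/2$.*
2. *If this hypothesis holds only for the sets $S$ that OBD can reach, then the conclusion holds for matrices supported on the positions kept by OBD. The same is true for OBS.*

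*Proof.* Pad the problem to dimension $N$ with uncorrelated coordinates of weight zero, choosing their variances so that the trace is $N$. Let $\mathsf H$ be a $d\times d$ Hadamard matrix with entries $\pm1$, and set
$$W=n^{-1/2}\,\mathsf H\otimes w^\top,\qquad \Sigma_x=n^{-1}I_d\otimes\Sigma .$$
Then $\operatorname{tr}\Sigma_x=1$ and $\|W\|=\sqrt{d/n}\,\|w\|\le1$, so Assumption 1 holds.

Both $\mathcal L$ and $\mathcal L_\lambda$ split into $d^2$ copies of the row problem, with weights $\pm w$ and a factor $n^{-2}$. A deleted coordinate has least score within its copy, so a run on the layer induces a run on each copy. The copies keep at most $s$ coordinates on average. By Markov's inequality, at least a fraction $\varepsilon/2$ of them keep at most $(1+\varepsilon)s$. Each of these contributes at least $\eta N^2/n^2=\eta/d^2$. ∎

## 6 Proofs for Pruning by Elimination and Retraining

### 6.1 Proof of Proposition 1

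The rescaled mask of a row has mean $\mathbf 1$ and covariance
$$\frac{1-p}p\cdot\frac n{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq \frac Ip .$$
The expected error is therefore at most $p^{-1}\sum_{i,j}W_{ij}^2[\Sigma_x]_{jj}\le1/s$.

For the lower bound, take $w=\mathbf 1$ and $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$ in dimension $N-1$. If $m$ coordinates are kept and $k$ are deleted, then
$${\rm err}(S)=\tfrac12\min_y\big(k+my^2+(my-k)^2\big)\ge \frac{k^2}{2(m+1)}.$$
For $m\le1.1s$ we have $k\ge0.3N$, and Lemma 3 applies. ∎

### 6.2 Upper Bounds in Propositions 2 and 3

Consider a row problem of dimension $M$ with $\operatorname{tr}\Sigma=M$. Here $M=n$ if rows are treated separately, and $M=dn$ if the layer is treated as one vector. In either case, a final objective of at most $(\lambda M/p)F$ gives $\mathcal L(\hat W)\le(\lambda/s)F$.

Let $w^t$ and $E_t$ be the weights and the objective when $t$ coordinates remain. Put
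$$\rho_t=\sqrt{E_{t-1}-E_t},\qquad \hat E_t=E_t+\lambda M,\qquad \ell_t=\sum_j\sqrt{H_{jj}}\,|w_j^t| .$$
For both algorithms, Lemma 1 shows that $\rho_t^2$ is at most the least OBD score. Hence $\rho_t\le\ell_t/t$. The remaining diagonal entries of $H$ sum to at most $M+\lambda t$, and $\|w^t\|\le\sqrt t+\sqrt{E_t/\lambda}$. Two applications of Cauchy–Schwarz give
$$\ell_t^2\le\Big(\frac M\lambda+t\Big)\Big(1+\frac tM\Big)\hat E_t.\tag{6.1}$$
It follows that
$$\hat E_{t-1}\le\hat E_t\exp\Big(\frac1t+\frac1M+\frac{2M}{\lambda t^2}\Big).$$
We iterate from $\hat E_M=\lambda M$ and use $\sum_{q<t\le M}t^{-2}\le 1/q-1/M$, which yields
$$\hat E_q\le\frac{3\lambda M^2}q\exp\Big(\frac2\lambda\Big(\frac Mq-1\Big)\Big).\tag{6.2}$$
Taking $q=pM$ proves the upper bound in Proposition 2. It also proves that of Proposition 3 when $A\le4/\varepsilon$.

Now consider OBS with $A>4/\varepsilon$, and let $q=\min\{M,\lfloor\varepsilon M/\lambda\rfloor\}$. Since $\varepsilon M/\lambda\ge4pM\ge4$, we have $q\ge pM$, and either $q=M$ or $q\ge\varepsilon M/(2\lambda)$. Thus (6.2) gives $\hat E_q\le C\lambda M/p$.

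Let $z_j=\sqrt{H_{jj}}\operatorname{sign}(w_j^q)$, with $\operatorname{sign}(0)=0$. By Lemma 2, $\ell_t=\langle z,w^t\rangle$ for all $t\le q$. By Lemma 1, $w^{t-1}-w^t=\rho_tu_t$ for $H$-orthonormal vectors $u_t$. Writing $b_t=\langle z,u_t\rangle$ and using Bessel's inequality, we get
$$\ell_{t-1}\le\ell_t\Big(1+\frac{|b_t|}t\Big),\qquad \sum_tb_t^2\le z^\top H^{-1}z\le\frac{M+\lambda q}{\lambda}\le\frac{(1+\varepsilon)M}\lambda .$$
Since $\sum_{pM<t\le q}t^{-2}\le\lambda A/M$, Cauchy–Schwarz gives $\ell_t\le\ell_q\exp\sqrt{(1+\varepsilon)A}$ for $pM\le t\le q$. We sum $\rho_t^2\le\ell_t^2/t^2$ and use (6.1) together with $1/(\lambda p)\le2A$. The result is
$$E_{pM}\le\hat E_q\Big(1+8A\,e^{2\sqrt{(1+\varepsilon)A}}\Big).$$
As $2\sqrt{1+\varepsilon}<2+\varepsilon$, this proves the upper bound in Proposition 3. ∎

### 6.3 Reduction of the Lower Bounds

Fix $\varepsilon\in(0,1/100]$, and take $\varepsilon=1/100$ for OBD. We first treat large damping.

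**Lemma 4.** *If $s\ge1$, both algorithms have worst-case error at least $c\min\{1,\lambda/s\}$.*

*Proof.* Let $m=\lfloor(1+\varepsilon)s\rfloor$. Take $k=N-1-m\ge0.3N$ light coordinates of weight $1/2$ and $m$ heavy coordinates of weight $1$. Let $\sigma$ and $\tau$ be the sums of a vector $v$ over these two groups. Define $\Sigma$ by
$$v^\top\Sigma v=\theta\sigma^2+\theta\psi^2,\qquad\psi=\sigma+8\tau,\qquad\theta=\min\{1,\lambda/m\}/128 .$$
Its trace is at most $N$.

Suppose no heavy coordinate has been deleted, and let $v=w^S-w$. Stationarity gives $\lambda v_i=-8\theta\psi$ for heavy $i$, and $\lambda v_j=-\theta(\sigma+\psi)$ for each remaining light $j$. The first equation gives $\psi=\sigma/(1+64\theta m/\lambda)$, so $\psi$ has the sign of $\sigma$ and $\frac23|\sigma|\le|\psi|\le|\sigma|$. The second then forces $\sigma\le0$, because deleted coordinates contribute negatively to $\sigma$.

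Hence $v_i\ge2v_j\ge0$, and each heavy weight is at least twice each light weight. Light coordinates have $H_{jj}=\lambda+2\theta<4\lambda$, so by Lemma 1 they are all deleted first. After that, ${\rm err}(S)\ge\theta k^2/4$, and Lemma 3 applies. ∎

Proposition 1 proves both lower bounds when $s$ is bounded. Lemma 4 proves them when $A$ is bounded or $\lambda\ge s$. We may therefore assume that
$$s\ge s_0,\qquad A\ge A_0,\qquad\lambda\le s,\tag{6.3}$$
where $s_0$ and $A_0$ are sufficiently large constants. We will build small problems on which the weights grow, and then amplify them.

**Definition 1.** A *core* for an algorithm is a pair $(H_0,g)$ of dimension at most $\min\{(1-\varepsilon)N,Cs\}$ with the following properties, where $Q_0(v)=v^\top H_0v$ and $\Gamma=Q_0(g)$.

- **(C1)** $H_0\succeq(1+\varepsilon)\lambda I$ and $\operatorname{tr}H_0\le(1-\varepsilon)N$.
- **(C2)** $\|g\|_\infty\le C$, $\Gamma\ge cN$, and all initial scores are at least $c/p$.
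- **(C3)** Every run on $(H_0,g)$ has $E(S)\ge c\Gamma$ once $|S|\le(1+\varepsilon)s$.

**Lemma 5.** *Under (6.3), a core yields a layer with error at least*
$$c\min\Big\{1,\ \frac{(1+\lambda)A^2\,\Gamma}{sN}\Big\}.$$

*Proof.* We add auxiliary coordinates that are deleted first and whose deletion multiplies the weights of the core.

*Construction.* Since $A\ge1$, we have $(1+\lambda)p\le2$. Let $\hat g=c_1\sqrt{(1+\lambda)p}\,g$, with $c_1$ small enough that $\|\hat g\|_\infty\le1$. The initial scores of $(H_0,\hat g)$ are at least $c_2(1+\lambda)$ for a constant $c_2$. Also,
$$\|\hat g\|^2\le C(1+\lambda)ps,\qquad \hat\Gamma:=Q_0(\hat g)\ge c(1+\lambda)s\ge c(1+\lambda)^2 .$$
Set $\omega=\min\{1,\sqrt{c_2}/2\}$, $\lambda'=\lambda+1/2$ and $\tau=c_3\min\{A/s,\hat\Gamma^{-1/2}\}$. Since $\lambda pA\le1$, a small constant $c_3$ ensures that
$$\lambda'\tau\le\frac18,\qquad\frac{\tau^2\hat\Gamma}{\omega^2}\le\frac14,\qquad\Big(1+\frac2\varepsilon\Big)\frac{\lambda\tau\|\hat g\|^2}{\omega^2}\le\lambda'.\tag{6.4}$$

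Give the core the weights $\hat g$, and add $m=\lfloor\varepsilon N\rfloor-1$ coordinates of weight $\omega$. For displacements $u$ of the new coordinates and $v$ of the core, define
$$Q(u,v)=\lambda'\|u\|^2+\lambda'\tau\sigma^2+Q_0(y),\qquad\sigma=\mathbf 1^\top u,\qquad y=v+\frac{\tau\sigma}\omega\hat g .$$
We have $\|v\|^2\le(1+\frac\varepsilon2)\|y\|^2+(1+\frac2\varepsilon)\tau^2\sigma^2\|\hat g\|^2/\omega^2$. By (6.4) and (C1),
$$Q(u,v)-\lambda\|u\|^2-\lambda\|v\|^2\ge\frac\varepsilon4Q_0(y).\tag{6.5}$$
The left side thus defines a matrix $\Sigma\succeq0$. Its new diagonal entries equal $\frac12+\lambda'\tau+\tau^2\hat\Gamma/\omega^2\le1$, so $\operatorname{tr}\Sigma\le N$.

*Order of deletion.* While the core is intact, the minimizer has $y=0$, and $u_j=-\tau\sigma$ on the remaining new coordinates. This forces $\sigma\le0$. Every remaining weight therefore equals its initial value times $f=1-\tau\sigma/\omega\ge1$.

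The new coordinates have scores at most $(1+\lambda)\omega^2f^2$. For OBD, the scores in the core are at least $c_2(1+\lambda)f^2$, which is larger. For OBS, (5.1) and Cauchy–Schwarz give, for $j$ in the core,
$$\frac{G_{jj}}{\hat g_j^2}\le\frac{[H_0^{-1}]_{jj}}{\hat g_j^2}+\frac{\tau}{\lambda'\omega^2}\le\frac{1/4+2\tau}{(1+\lambda)\omega^2}<\frac1{(1+\lambda)\omega^2}.$$
So the scores in the core are again larger, and all new coordinates are deleted first.

*Final error.* After these deletions, $\sigma=-m\omega$ and $y=\hat w-(1+\tau m)\hat g$, where $\hat w$ denotes the weights of the core. The rest of the run is a run on $(H_0,(1+\tau m)\hat g)$. Property (C3) implies that the core has more than $(1+\varepsilon)s$ coordinates. Once $|S|\le(1+\varepsilon)s$, (6.5) and (C3) therefore give
$${\rm err}(S)\ge c\,\tau^2m^2\hat\Gamma\ge cN^2\min\{1,A^2\hat\Gamma/s^2\}.$$
Since $\hat\Gamma/s^2=c_1^2(1+\lambda)\Gamma/(sN)$, Lemma 3 concludes the proof. ∎

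### 6.4 Lower Bound in Proposition 2

The coordinates of this core come in pairs, and the pairs are arranged in groups. Deleting one group creates a larger sum of weights in each pair of the next group. It also creates still larger weights in all groups beyond that one. These cancel within each pair and keep OBD from deleting those groups early.

*Construction.* Let $\alpha=100$ and $D=\alpha^3$. Let $J\ge1$ be the largest integer with
$$J\le c_4A\qquad\text{and}\qquad 5J\alpha^{2J}\le s,\tag{6.6}$$
where $c_4$ is a small constant. Take $4J$ groups of $m=\lceil s/(5J)\rceil$ pairs. The dimension is $8Jm\le1.7s\le0.85N$, and $m\ge\alpha^{2J}$.

Choose a $4J\times4J$ matrix $\chi$ with $\chi_{kl}=\pm1$ for $l\le k-2$, with $\chi_{kl}=0$ otherwise, and with $\|\chi\|\le C\sqrt J$. It exists because an $r\times r$ matrix with independent centered entries bounded by one has expected norm at most $C\sqrt r$ [8]. Put $\theta=D(1+\|\chi\|)$.

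Write $(v^a_{ki},v^b_{ki})$ for the displacement of pair $i$ in group $k$. Define new variables $(\xi,\zeta)$ by the invertible triangular system
$$v^a_{ki}+v^b_{ki}=\xi_{ki}-\alpha_k\bar\xi_{k-1},\qquad v^a_{ki}=\theta\zeta_{ki}-D\sum_l\chi_{kl}\xi_{li}.\tag{6.7}$$
Here $\bar\xi_k$ is the average of $\xi_{ki}$ over $i$, and $\alpha_k=\alpha$ for $2\le k\le J$, with $\alpha_k=0$ otherwise. Set
$$Q_0(v)=\frac{\|\xi\|^2+\|\zeta\|^2}{10p}.$$
The weights $g$ are $(\alpha/2,\alpha/2)$ on each pair of group 1 and $(D,-D)$ on every other pair.

*Property (C1).* Let $v$ be a coordinate vector in pair $(k,i)$. Then $\xi_{ki}=1$, all entries of $\xi$ in a group $l$ with $k<l\le J$ equal $\alpha^{l-k}/m$, and the other entries vanish. Hence $1\le\|\xi\|^2\le2$ and $\|\zeta\|\le(1+\sqrt2D\|\chi\|)/\theta\le\sqrt2$. This shows that
$$\frac1{10p}\le[H_0]_{jj}\le\frac4{10p},\tag{6.8}$$
so $\operatorname{tr}H_0\le0.68N$.

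For arbitrary $v$, (6.7) gives $\|v^a+v^b\|\le(1+\alpha)\|\xi\|$ and $\|v^a\|\le\theta(\|\zeta\|+\|\xi\|)$. Thus $\|v\|^2\le CJp\,Q_0(v)$. Since $Jp\le c_4/\lambda$, we get $H_0\succeq2\lambda I$ for small $c_4$.

*Order of deletion.* We claim that OBD begins by deleting groups $1,\dots,J$ in order. Suppose that the groups before some $k\le J$ are deleted, that the groups after $k$ are intact, and that group $k$ is not yet exhausted. The constraints force $\xi_{li}=-\alpha^l$ for $l<k$. The minimizer has $\xi=\zeta=0$ in the groups after $k$, and the pairs of group $k$ decouple.

A pair in group $k$ has weights $(a+\theta\zeta_{ki},\ b+\xi_{ki}-\theta\zeta_{ki})$, where $a+b=\alpha^k$. Here $a=\alpha/2$ if $k=1$, and $a=D(1+\sum_{l\le k-2}\chi_{kl}\alpha^l)$ otherwise. In both cases $|a|,|b|\le1.03\alpha^{k+1}$. There are four possibilities.

- If neither coordinate is deleted, then $\xi_{ki}=\zeta_{ki}=0$.
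- If only the first is deleted, then $\xi_{ki}=0$ and the remaining weight is $\alpha^k$.
- If only the second is deleted, then $\xi_{ki}=-b/(1+\theta^2)$ and the remaining weight is $\alpha^k+\xi_{ki}$.
- If both are deleted, then $\xi_{ki}=-\alpha^k$.

So all remaining weights in group $k$ have magnitude at most $1.03\alpha^{k+1}$. Moreover, $D|\xi_{ki}|$ is either at most $\alpha^k$ or equal to $\alpha^{k+3}$.

In a group $l>k$, the first weight of pair $i$ is
$$D\Big(1+\sum_{j\le k-1}\chi_{lj}\alpha^j\Big)-D\chi_{lk}\xi_{ki}.$$
Every $\chi_{lj}$ in the sum is $\pm1$, so the first term has magnitude between $0.98\alpha^{k+2}$ and $1.02\alpha^{k+2}$. The second term has magnitude at most $\alpha^k$ or exactly $\alpha^{k+3}$. The first weight therefore has magnitude at least $0.97\alpha^{k+2}$. The sum of the pair has magnitude at most $\alpha^{k+1}$, so the second weight has magnitude at least $0.96\alpha^{k+2}$.

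All weights in later groups are thus more than $90$ times larger than those in group $k$. By (6.8), the next deletion is in group $k$, which proves the claim.

*Properties (C2) and (C3).* We have $\|g\|_\infty=D$, and (6.8) bounds the initial scores from below. For $v=-g$, we have $\xi_{ki}=-\alpha^k$ when $k\le J$ and $\xi_{ki}=0$ otherwise. Also $\|\zeta\|\le\sqrt{4Jm}+\|\xi\|$. Therefore
$$\Gamma\asymp \frac{m\alpha^{2J}}p\asymp \frac{N\alpha^{2J}}J .$$
When the first $J$ groups have been deleted, $6Jm\ge1.2s$ coordinates remain, and the objective is already at least $m\alpha^{2J}/(10p)$. This proves (C2) and (C3).

Lemma 5 now gives error at least $c\min\{1,(1+\lambda)A^2\alpha^{2J}/(Js)\}$. If $J+1$ violates the second condition in (6.6), then $\alpha^{2J}\ge cs/J$, and this bound is at least a constant because $J\le c_4A$. Otherwise $J\ge c_4A-1$, and it is at least $c\min\{1,(\lambda/s)e^{cA}\}$. ∎

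### 6.5 Lower Bound in Proposition 3

This core keeps all scores nearly equal and nearly attains the Cauchy–Schwarz inequalities of Section 6.2.

*Construction.* Put
$$q=\lceil(1+2\varepsilon)s\rceil,\qquad r=\lfloor\min\{(1-\varepsilon)N,s/\varepsilon\}\rfloor,\qquad\Delta=\frac1q-\frac1r .$$
For large $s_0$ we have $s\Delta\ge1-p-6\varepsilon$. Hence $\Delta\ge c/s$ and $N\Delta\ge(1-12\varepsilon)\lambda A$. Let $\gamma\ge1$ be the largest number with
$$\gamma\le(1-12\varepsilon)\sqrt A\qquad\text{and}\qquad\gamma^2e^{2\gamma}\le c_5s,\tag{6.9}$$
where $c_5$ is a small constant. Let $b_k=\gamma/(\Delta k(k-1))$ for $q<k\le r$, and $b_k=0$ otherwise. Then $\sum_kb_k=\gamma$ and $b_k\le C\gamma/s$.

For $1\le i\le r$, define
$$\delta_i^2=1+\sum_{k\le i}b_k^2,\qquad F_i=\sum_{k>i}(k-1)b_k^2,\qquad h_i=\frac{\varepsilon N}r+(1-4\varepsilon)N\frac{F_i}F,$$
where $F=\sum_iF_i=\sum_k(k-1)^2b_k^2\le\gamma^2/\Delta$. We have $\delta_i^2\le1+C\gamma^2/s\le2$. Since $F_i\le F_1=\dots=F_q$, we also have $F_i/F\le1/q$, and so $h_i\asymp1/p$.

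Define $Q_0(v)=\|\xi\|^2$ and the weights $g$ by
$$v_i=h_i^{-1/2}\Big(\delta_i\xi_i-\sum_{k>i}b_k\xi_k\Big),\qquad g_i=h_i^{-1/2}y_i,\qquad y_i=\frac{2-i/r}{\sqrt p}.\tag{6.10}$$

*Property (C1).* By Cauchy–Schwarz, $(\sum_{k>i}b_k\xi_k)^2\le F_i\sum_{k>i}\xi_k^2/(k-1)$. Dividing by $h_i$ and summing over $i$ gives at most $F\|\xi\|^2/((1-4\varepsilon)N)$. Hence
$$\sqrt\lambda\,\frac{\|v\|}{\|\xi\|}\le C\sqrt{\lambda p}+\frac{\gamma}{\sqrt{(1-4\varepsilon)(1-12\varepsilon)A}}\le\frac C{\sqrt A}+1-4\varepsilon .$$
For large $A_0$ this is at most $1-\varepsilon$, so $H_0\succeq(1+\varepsilon)\lambda I$.

If $v$ is the $k$-th coordinate vector, solving (6.10) downwards gives $\xi_i=0$ for $i>k$, then $\xi_k=\sqrt{h_k}/\delta_k$, and $0\le\xi_i\le b_k\sqrt{h_k}\,e^\gamma$ for $i<k$. For small $c_5$,
$$[H_0]_{kk}\le h_k(1+rb_k^2e^{2\gamma})\le(1+\varepsilon)h_k .$$
Since $\sum_kh_k=(1-3\varepsilon)N$, the trace bound follows.

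*Order of deletion.* Define, for $k$ decreasing from $r$,
$$z_k=\sum_{l>k}b_l\rho_l,\qquad\rho_k=\frac{y_k+z_k}{\delta_k}.$$
Suppose that the coordinates $r,\dots,t+1$ are deleted. The constraints force $\xi_k=-\rho_k$ for $k>t$, and the minimizer has $\xi_i=0$ for $i\le t$. The weight of a coordinate $i\le t$ is then $h_i^{-1/2}(y_i+z_t)$. By (5.1),
$$G_{ii}=\frac1{h_i}\Big(\delta_i^2+\sum_{i<k\le t}b_k^2\Big)=\frac{\delta_t^2}{h_i}.$$
The score of $i$ is $(y_i+z_t)^2/\delta_t^2$, which is uniquely minimized at $i=t$. So OBS deletes the coordinates in decreasing order, and deleting $k$ costs $\rho_k^2$.

*Properties (C2) and (C3).* The initial scores are at least $1/(2p)$, and $\|g\|_\infty\le C$. From $z_{k-1}=z_k+b_k(y_k+z_k)/\delta_k$ we get
$$2+\sqrt p\,z_q\le2e^\gamma,\qquad 1+\sqrt p\,z_q\ge\prod_k\Big(1+\frac{b_k}{\delta_k}\Big)\ge e^{\gamma-C\gamma^3/s}\ge ce^\gamma .$$
Thus $\rho_k\le2e^\gamma/\sqrt p$ for all $k$, and $\rho_k\ge ce^\gamma/\sqrt p$ for $k\le q$. It follows that $\Gamma=\sum_k\rho_k^2\asymp Ne^{2\gamma}$. Once $|S|\le(1+\varepsilon)s$, at least $\varepsilon s$ coordinates with $k\le q$ have been deleted, which proves (C3).

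Lemma 5 gives error at least $c\min\{1,(1+\lambda)A^2e^{2\gamma}/s\}$. If the second condition in (6.9) is tight, this is at least a constant, since $\gamma\le A$. Otherwise $2\gamma=(2-24\varepsilon)\sqrt A$. As $\varepsilon$ can be taken arbitrarily small, Proposition 3 follows. ∎

### 6.6 Proof of Corollaries 1 and 2

At the thresholds in Corollary 1, we have $\lambda/s=N^{-1+o(1)}$ and $A=(1+o(1))/(\lambda p)$. The claims follow by comparing the exponents in Propositions 2 and 3 with $\ln N$, since all the bounds are monotone in $p$.

For Corollary 2, note that $\lambda/s\ge1/(2Ap^2N)$. Both $e^{cA}/A$ and $e^{\sqrt A}/A$ are bounded away from zero, which gives the lower bound. The choice $\lambda=1/p$ gives error at most $C/(p^2N)$. The choice $\lambda=1$ gives error at most $\mathcal L_\lambda(0)\le2$. ∎

## 7 Proofs for Pruning in a Single Pass

We use the normalization of Section 5, so that $\operatorname{tr}\Sigma=n$, $H=\Sigma+\lambda I$ and $H^{-1}=UU^\top$. Let $P$ be the set of positions marked in a row $w$. The algorithm returns $\hat w=w+U\xi$, where $\xi$ is supported on $P$ and
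$$U_{PP}\,\xi_P=-w_P,\qquad Q(\hat w-w)=\|\xi\|^2.\tag{7.1}$$

### 7.1 Upper Bound in Proposition 4

Every singular value of $U_{PP}$ is at most $\|U\|\le\lambda^{-1/2}$. Their product is $\prod_{j\in P}U_{jj}$, and $U_{jj}^{-2}\le H_{jj}$ because $H=U^{-\top}U^{-1}$. Since $H_{jj}\ge\lambda$ for all $j$, the arithmetic–geometric mean inequality gives
$$\|U_{PP}^{-1}\|^2\le\lambda\prod_{j\in P}\frac{H_{jj}}\lambda\le\lambda\prod_{j=1}^n\frac{H_{jj}}\lambda\le\lambda\Big(1+\frac1\lambda\Big)^n .$$
We now apply (7.1) with $\|w\|^2\le n$, sum over the $d$ rows, and divide by $n^2$. ∎

### 7.2 Lower Bounds in Proposition 4

*Construction.* Let $b=B/2$, and let $r\le n$ be a positive multiple of $B$. Group the first $r$ coordinates into consecutive pairs, so that each block holds $b$ pairs. Given a nonnegative, strictly lower triangular matrix $T$ indexed by these pairs, set
$$Z=\begin{pmatrix}1&-1/2\\2&-1\end{pmatrix},\qquad V=I-T\otimes Z .$$
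The matrix $V$ is lower triangular with unit diagonal. Since $Z^2=0$, its inverse is $I+T\otimes Z$. Since $\|Z\|=5/2$, both $V$ and $V^{-1}$ have norm at most $1+\frac52\|T\|$. However, the submatrix of $V$ on the first coordinates of the pairs is $I-T$, whose inverse can be exponentially large.

Let $K=(VV^\top)^{-1}$ and $h=(n+\lambda r)/\operatorname{tr}K$, and take
$$H=hK\oplus\lambda I_{n-r},\qquad w=\big(\tfrac12,1,\tfrac12,1,\dots,\tfrac12,1,0,\dots,0\big).$$
Then $\Sigma=H-\lambda I$ has trace $n$, and $U=h^{-1/2}V$ on the first $r$ coordinates. Provided that $\Sigma\succeq0$, the layer $W=(nd)^{-1/2}\mathbf 1w^\top$ with $\Sigma_x=\Sigma/n$ satisfies Assumption 1.

Suppose the algorithm prunes the first coordinate of pair $t$ when its value is $\rho_t$. This adds $\rho_tT_{t't}\,(1,2)$ to each later pair $t'$, and contributes $h\rho_t^2$ to $\|\xi\|^2$.

For both choices of $T$ below, all pairs of a block receive the same total update from earlier blocks. By induction, on entering a block every pair in every row equals $(a,2a)$ for a common $a>0$. The algorithm therefore marks exactly the first coordinates, under either marking rule. The last $n-r$ weights stay zero. Consequently,
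$$\rho_t=\frac12+\sum_{t'<t}T_{tt'}\rho_{t'},\qquad Q(\hat w-w)=h\sum_t\rho_t^2,\qquad\mathcal L(\hat W)=\frac{(\hat w-w)^\top\Sigma(\hat w-w)}{n^2}.$$

*General damping.* Let $R\ge2$. Put $T_{t+1,t}=R$ when $t$ and $t+1$ lie in the same block. When $t$ is the last pair of a block, put $T_{t't}=R/\sqrt b$ for every $t'$ in the next block. All other entries are zero.

Then $\|T\|\le2R$, so $\|V\|,\|V^{-1}\|\le6R$. It follows that $h\ge n/(36R^2r)$ and $hK\succeq\frac{n}{(6R)^4r}I$. If
$$2(6R)^4\lambda r\le n,\tag{7.2}$$
then $\Sigma\succeq0$, and $\Sigma\succeq H/2$ on the first $r$ coordinates. Using $b\le2^b$, the last pruned value satisfies
$$\rho_{r/2}^2\ge\tfrac14R^{r-2}\,b^{-r/B}\ge\frac{(R^2/2)^{r/2}}{4R^2}.$$
Therefore $\mathcal L(\hat W)\ge cn^{-2}(R^2/2)^{r/2-2}$.

Let $\lambda_0=1/(2\cdot12^4)$. There are two cases.

- If $\lambda\le\lambda_0$, take $r=n\ge8$ and $R=(2\lambda)^{-1/4}/6\ge2$. Then $\ln(R^2/2)\ge c\ln(1+1/\lambda)$ and $r/2-2\ge n/4$.
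- If $\lambda_0<\lambda\le\lambda_0n/B$, take $R=2$ and $r=B\lfloor\lambda_0n/(\lambda B)\rfloor$. Then $r\ge\lambda_0n/(2\lambda)\ge cn\ln(1+1/\lambda)$.

In both cases (7.2) holds and $\mathcal L(\hat W)\ge cn^{-2}(1+1/\lambda)^{cn}$.

*Default damping.* Let $\lambda=0.01$, $B=4$ and $r=n$. Take $T_{t+2,t}=1.2$, with all other entries zero. Then $\|V\|,\|V^{-1}\|\le4$, so $H$ has condition number at most $256$.

We have $\operatorname{tr}K=\|V^{-1}\|_F^2\le5.5n$. Hence $h\ge1.01/5.5$ and $H\succeq(1.01/88)I$, which gives $\Sigma\succeq H/8$. Both values pruned in the last block are at least $\frac12(1.2)^{n/4-1}$. We conclude that
$$\mathcal L(\hat W)\ge\frac1{8n^2}\cdot\frac{1.01}{5.5}\cdot\frac12\cdot1.44^{\,n/4-1}\ge\frac{1.44^{\,n/4}}{130\,n^2}.\qquad∎$$
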